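# Assortment Bandits with Overlapping Nests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of dynamic assortment planning when customers follow an unknown generalized nested logit model, in which a product may belong to many nests. Suppose that there are $N$ products, $T$ customers and at most $s\ge2$ products per nest. First, we give a policy with regret $\tilde O(N^{s/2}\sqrt T)$, which needs no knowledge of the nests and no bound on the utilities. Second, we show that this rate is optimal up to logarithmic factors for every fixed $s$, once $T$ exceeds a polynomial in $N$. Third, we show that without a bound on the nest size the regret is linear at every horizon polynomial in $N$. Both lower bounds hold for every fixed nest parameter below one.

## 1 Introduction

In dynamic assortment planning a seller offers a set of products to each arriving customer and observes what is bought. The aim is to earn almost as much as the best assortment would. For the multinomial logit model (MNL) the minimax regret is $\Theta(\sqrt T)$ if every assortment is allowed (Chen, Wang and Zhou, 2021). It is $\tilde\Theta(\sqrt{NT})$ under a capacity constraint (Agrawal et al., 2019; Chen and Wang, 2018). For the nested logit model with known, disjoint nests, Chen, Shi, Wang and Zhou (2021) obtain $\tilde O(\sqrt{NT})$.

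Products, however, often resemble each other in several ways at once. The generalized nested logit (GNL) models of Wen and Koppelman (2001) capture this by letting nests overlap. Assortment optimization with known parameters has been studied for such models by Zhang et al. (2020) and Pham and Mai (2026). To our knowledge the regret of the learning problem has remained open, including whether it can be polynomial in $N$ and of order $\sqrt T$.

In the first part of the paper we construct a policy with regret $\tilde O(N^{s/2}\sqrt T)$ for nests of size at most $s$. It combines the epochs of Agrawal et al. (2019) with phased elimination by optimal design (Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020). A linear bandit with $N^s$ features and $2^N$ actions would suggest the rate $N^{(s+1)/2}\sqrt T$. We save a factor $\sqrt N$ by fitting one regression per product and weighting the design by the product's contribution to revenue.

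The second part contains two lower bounds. The first shows that the exponent $s/2$ is optimal. Thus allowing nests of size two already raises the regret from $\sqrt T$ to $N\sqrt T$. The proof adapts the moment matching method of Lepski et al. (1999) and Cai and Low (2011) to adaptive experiments.

The second lower bound rules out any guarantee of the form $\mathrm{poly}(N)\,T^{1-c}$ for unrestricted nests. It plants a power of a linear form in the revenue, as in the polynomial bandit lower bounds of Huang et al. (2021). It also shows that learning a random utility model to accuracy $\varepsilon$ takes $N^{\Omega(\log(1/\varepsilon))}$ observed choices. Chierichetti et al. (2024) determined how large the offered sets must be for that task. Our bound counts observations and allows sets of any size.

**Notation.** We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$, and $e_i$ for the $i$-th coordinate vector. For $w\in\mathbb R^N$ and $S\subseteq[N]$ we put $w(S)=\sum_{i\in S}w_i$. The letters $c,C$ denote positive constants that may change from line to line, and subscripts show what they depend on. Throughout, $N,T,s\ge2$.

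## 2 Assortment Planning Review

### 2.1 Generalized Nested Logit Models

A GNL model is the random utility model with generating function
$$x\mapsto\sum_{\ell\in L}\Big(\sum_{i=1}^N(\sigma_{i\ell}x_i)^{1/\mu_\ell}\Big)^{\mu_\ell}.$$
Here $L$ is a finite set of nests, $\mu_\ell\in(0,1]$ are the nest parameters, and the shares $\sigma_{i\ell}\ge0$ satisfy $\sum_\ell\sigma_{i\ell}=1$. The size of nest $\ell$ is the number of products with $\sigma_{i\ell}>0$. Product $i$ has attraction $v_i\ge0$, the exponential of its mean utility. The no-purchase option $0$ forms a nest of its own and has attraction one.

Put $w_{\ell,i}=(\sigma_{i\ell}v_i)^{1/\mu_\ell}$. For an assortment $S\subseteq[N]$ define
$$g_i(S)=\mathbf 1\{i\in S\}\sum_{\ell:\,w_{\ell,i}>0}w_{\ell,i}\,w_\ell(S)^{\mu_\ell-1},\qquad G(S)=\sum_ig_i(S)=\sum_\ell w_\ell(S)^{\mu_\ell}.$$
The choice probabilities are
$$P(i\mid S)=\frac{g_i(S)}{1+G(S)},\qquad P(0\mid S)=\frac1{1+G(S)}.$$
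Any nonnegative vectors $w_\ell$ arise in this way, with $v_i=\sum_\ell w_{\ell,i}^{\mu_\ell}$.

**Example 2.1.** Nests of size one give the MNL model, and disjoint nests give the nested logit model. One nest for each pair of products, with equal shares, gives the paired combinatorial logit model.

Each product has a known revenue $r_i\in[0,1]$, and $r_0=0$. In round $t$ the seller offers any $S_t\subseteq[N]$, observes $i_t\sim P(\cdot\mid S_t)$ and earns $r_{i_t}$. With $R(S)=\sum_ir_iP(i\mid S)$ and $R^\star=\max_SR(S)$, the regret is
$$\mathrm{Reg}_T=TR^\star-\mathbb E\sum_{t=1}^TR(S_t).$$
We compare assortments with a target revenue $z$ by means of the identity
$$F_z(S):=\sum_i(r_i-z)g_i(S)-z=(1+G(S))\,(R(S)-z).\tag{1}$$

### 2.2 Statistical Aspects of GNL Models

Let $\phi_i(S)$ be the vector of indicators $\mathbf 1\{A\subseteq S\}$, indexed by the sets $A\ni i$ with $|A|\le s$. Its dimension is
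$$d=\sum_{j<s}\binom{N-1}{j},\qquad N\le d\le N^{s-1}.$$

**Lemma 2.1.** *If all nests have size at most $s$, then:*

*(a) $g_i(S')\le g_i(S)\le v_i$ whenever $i\in S\subseteq S'$;*

*(b) $\sum_{i\in S}v_i\le s\,G(S)$;*

*(c) $g_i(S)$ is a linear function of $\phi_i(S)$.*

*Proof.* Part (a) follows from $\mu_\ell\le1$ and $g_i(\{i\})=v_i$. For (b), sum $\sum_{i\in S}w_{\ell,i}^{\mu_\ell}\le s\,w_\ell(S)^{\mu_\ell}$ over $\ell$. For (c), the contribution of one nest to $g_i$ depends on at most $s$ of the indicators $\mathbf 1\{j\in S\}$ and vanishes if $i\notin S$. Its multilinear expansion therefore involves only coordinates of $\phi_i$. ∎

An *epoch* on $S$ offers $S$ repeatedly until a customer buys nothing. Let $X_i$ count the purchases of product $i$ in the epoch. We can generate the choices by independent Poisson processes with rates $g_i(S)$ and $1$. Given the exponential time of the first no-purchase, the $X_i$ are independent Poisson variables. Hence
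$$\mathbb EX_i=g_i(S),\qquad\mathbb EX_iX_j=2g_i(S)g_j(S)+\mathbf 1\{i=j\}g_i(S).\tag{2}$$

We estimate expectations by the median of $\lceil8\lambda\rceil$ block means, each formed from $b$ independent copies of a variable $\xi$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-e^{-\lambda}$ the error is at most
$$2\sqrt{\operatorname{Var}(\xi)/b}.\tag{3}$$

We also need a weighted form of the Kiefer–Wolfowitz theorem. For a distribution $\pi$ on a family $\mathcal X$ of assortments, let $V_i=\mathbb E_{S\sim\pi}\,\phi_i(S)\phi_i(S)^\top$. We regard $V_i$ as an operator on $L_i=\operatorname{span}\{\phi_i(S):S\in\mathcal X\}$ and omit indices with $L_i=\{0\}$.

**Lemma 2.2.** *For any weights $p_i>0$ there is a distribution $\pi$ such that all $V_i$ are invertible and*
$$\sum_ip_i\,\phi_i(S)^\top V_i^{-1}\phi_i(S)\le d\sum_ip_i\qquad\text{for all }S\in\mathcal X.$$

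*Proof.* Let $\pi$ maximize $\sum_ip_i\ln\det V_i$, which is finite at the uniform distribution. The derivative towards the point mass at $S$ equals $\sum_ip_i\big(\phi_i(S)^\top V_i^{-1}\phi_i(S)-\dim L_i\big)$, and it is nonpositive. ∎

## 3 GNL Assortment Bandit Algorithms

We first design a policy that tries to earn a given revenue $z\le1$ per round, and then search over $z$. The *deficit* of a set of rounds is the sum of $z-r_{i_t}$ over those rounds. We fix
$$\lambda=4\ln(NT),\qquad M=\lceil\log_2T\rceil,\qquad W=2s(M+1).$$

> **Algorithm 1 (GNL algorithm for a target revenue)**
>
> **Input:** Target $z$. Put $c_i=r_i-z$ and $I_m=\{i:c_i\ge2^{-m}\}$.
>
> **Screening.** For $m=0,\dots,M$, offer $I_m$ repeatedly. Move on once the deficit of the $t$ rounds spent on $I_m$ exceeds $\sqrt{\lambda t}$.
>
> **Weighing.** For each $i\in I_M$, run $\lceil8\lambda\rceil$ blocks of $64N$ epochs on $\{i\}$. Let $\hat x_i$ be the median of the block means of $c_iX_i$, and set $p_i=2\hat x_i+1/N$.
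>
> **Elimination.** Let $\mathcal X$ consist of all subsets of $I_M$. For $k=1,2,\dots$:
> - Take $\pi$ from Lemma 2.2.
> - Run $\lceil8(N+\lambda)\rceil$ blocks of $48d\,4^k$ epochs, each epoch on a fresh $S'\sim\pi$.
> - For each $S\in\mathcal X$, let $\hat f(S)$ be the median of the block means of $\xi(S)=\sum_ic_iX_i\,\phi_i(S)^\top V_i^{-1}\phi_i(S')$.
> - Delete every $S$ with $\hat f(S)<\max_{\mathcal X}\hat f-2W2^{-k}$.

Screening replaces the usual bound on the utilities. Either one of the sets $I_m$ meets the target, or the profitable products have small weighted attraction in total.

**Proposition 3.1.** *Suppose that all nests have size at most $s$, and let $\Lambda=\lceil Cs^2d(N+\ln T)\ln^2(NT)\rceil$ with $C$ large enough. If $z\le R^\star-1/T$, then with probability at least $1-T^{-2}$ the deficit of the first $t$ rounds of Algorithm 1 is at most $\sqrt{\Lambda t}$, for all $t\le T$.*

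*Proof.* We may assume $z>0$, since otherwise the deficit is never positive. Then $c_i\le1$.

*Screening.* Its deficit within $t$ rounds is at most $2\sqrt{\lambda(M+1)t}$, by the stopping rule and Cauchy–Schwarz. By Hoeffding's inequality, no set with $R(I_m)\ge z$ is abandoned, except with probability $(M+1)Te^{-2\lambda}$.

So if screening ends, we may assume that $R(I_m)<z$ for all $m$. Then (1) gives $2^{-m}G(I_m)\le1$, and Lemma 2.1(b) yields
$$\sum_{i\in I_M}c_iv_i\le\sum_{m=0}^M2^{1-m}\sum_{i\in I_m}v_i\le W.\tag{4}$$
All products offered later have $c_i>0$. Thus a completed epoch has deficit $z-\sum_ic_iX_i\le1$, and an unfinished epoch has nonpositive deficit.

*Weighing.* Its deficit is at most $\min\{t,CN^2\lambda\}\le\sqrt{CN^2\lambda t}$. Put $x_i=c_iv_i$. By (2), $c_iX_i$ has mean $x_i$ and variance at most $x_i+x_i^2$. By (3), we have $|\hat x_i-x_i|\le(x_i+1/N)/2$ for all $i$, except with probability $Ne^{-\lambda}$. In that case
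$$p_i\ge c_iv_i,\qquad\sum_ip_i\le3W+2\le4W.\tag{5}$$

*Elimination.* Let $f(S)=\sum_ic_ig_i(S)$, which lies in $[0,W]$ for $S\subseteq I_M$. We first check that $\max f\ge z$. Take an optimal assortment $S^\star$ and put $S^\circ=\{i\in S^\star:r_i\ge R^\star\}\subseteq I_M$. Lemma 2.1(a) and (1) give
$$f(S^\circ)\ge\sum_i(r_i-R^\star)g_i(S^\circ)\ge\sum_i(r_i-R^\star)g_i(S^\star)=R^\star\ge z.$$

By (2) and Lemma 2.1(c), $\mathbb E\xi(S)=f(S)$. Write $k_i=\phi_i(S)^\top V_i^{-1}\phi_i(S')$. Using (2), Cauchy–Schwarz, (4) and (5), we obtain
$$\mathbb E[\xi(S)^2\mid S']=\sum_ic_i^2k_i^2g_i(S')+2\Big(\sum_ic_ik_ig_i(S')\Big)^2\le(1+2W)\sum_ip_ik_i^2.$$
Since $\mathbb Ek_i^2=\phi_i(S)^\top V_i^{-1}\phi_i(S)$, Lemma 2.2 gives $\mathbb E\xi(S)^2\le12W^2d$. By (3), all estimates in each phase $k\le T$ have error at most $W2^{-k}$, except with total probability $T2^Ne^{-N-\lambda}$.

On this event a maximizer of $f$ is never deleted, and every set offered in phase $k$ satisfies $z-f(S)\le8W2^{-k}$. If the $j$-th elimination epoch lies in phase $k$, then $j\le C(N+\lambda)d\,4^k$. Hence the sum of $z-f(S)$ over the first $t$ epochs is at most $CW\sqrt{d(N+\lambda)t}$.

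It remains to control the fluctuations. The variable $Y=\sum_ic_iX_i$ is nonnegative, with conditional mean $f(S)$ and second moment at most $3W^2$. Therefore $\mathbb Ee^{u(f(S)-Y)}\le e^{3u^2W^2/2}$ for $u\ge0$. By Chernoff's bound, the sum of $f(S)-Y$ over the first $t$ epochs is at most $W\sqrt{6\lambda t}$ for all $t\le T$, except with probability $Te^{-\lambda}$.

At most $t$ epochs are completed in $t$ rounds, so the deficits add up to at most $\sqrt{\Lambda t}$. The failure probabilities add up to at most $(3T+N)(NT)^{-4}\le T^{-2}$. ∎

> **Algorithm 2 (GNL algorithm for assortment bandits)**
>
> **Initialize:** $z=1$ and $q=0$. Write $\varepsilon_q=2^{-q}$ and $n_q=4^q\Lambda$.
>
> **Repeat until round $T$:**
> - Run a fresh copy of Algorithm 1 with target $z$ for $n_q$ rounds. Abort it once its deficit exceeds $\varepsilon_qn_q$.
> - If it was aborted, replace $z$ by $z-\varepsilon_q$.
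> - Otherwise replace $z$ by $\min\{1,z+\varepsilon_q\}$ and increase $q$ by one.

This leads to our upper bound.

**Theorem 3.1.** *For every GNL model with nests of size at most $s$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le C\,s\ln(NT)\sqrt{d\,(N+\ln T)\,T}.$$
*For fixed $s$ this is $\tilde O(N^{s/2}\sqrt T)$.*

*Proof.* The claim is trivial if $T\le\Lambda$. Otherwise every period $q$ that is reached satisfies $4^q\le4T/\Lambda$, and in particular $\varepsilon_q\ge1/T$.

There are at most $T$ runs. By Proposition 3.1 and the Azuma–Hoeffding inequality, both of the following hold except with probability $2/T$:

- No run with $z\le R^\star-1/T$ is aborted. Here we use $\varepsilon_qn_q=\sqrt{\Lambda n_q}$.
- Every completed run earns at most $(R^\star+\varepsilon_q)n_q$, and thus has $z\le R^\star+2\varepsilon_q$.

We show by induction that period $q$ starts with $R^\star-1/T\le z\le R^\star+6\varepsilon_q$. This is clear for $q=0$. By the first property, $z\ge R^\star-1/T-\varepsilon_q$ throughout period $q$, and the period has at most eight aborted runs. By the second, the next period starts with $z\in[R^\star-1/T,\,R^\star+3\varepsilon_q]$, as required.

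Against $R^\star$, a run in period $q$ loses at most $2\varepsilon_qn_q$ plus its deficit, hence at most $4\cdot2^q\Lambda$. Summing over runs and periods gives $C\sqrt{\Lambda T}$. The exceptional event contributes at most $2$. ∎

**Remark 1.** The algorithm enumerates assortments, so the guarantee is statistical rather than computational. Optimization with known parameters is NP-hard already for the paired combinatorial logit model (Zhang et al., 2020).

## 4 Lower Bounds for GNL Assortment Bandits

In this section all nests have the same parameter $\mu\in(0,1)$, which the seller may know. For $w\ge0$, let $g^w$ be the contribution of a single nest:
$$g^w_i(S)=\mathbf 1\{i\in S\}\,w_i\,w(S)^{\mu-1}.$$
Since $t\,g^w=g^{t^{1/\mu}w}$, every nonnegative combination of such maps is a GNL model. We call $\sum_iv_i$ its *mass*, which is an upper bound on $G$.

We fix $z=1/4$, $\kappa=1-2^{\mu-1}$ and $\rho=\kappa/4$, and write $F=F_z$. One product $h$ has revenue $1$, and all others have revenue $z+\rho$. The *margin* $\sum_i(r_i-z)g_i(S)=F(S)+z$ is additive over nests. For $i\ne h$ and $S\ni h$,
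$$g^{e_i}\text{ has margin }\rho\,\mathbf 1\{i\in S\},\qquad g^{e_i+e_h}\text{ has margin }\tfrac34-b\,\mathbf 1\{i\in S\},\tag{6}$$
where $b=\frac34\kappa-(1-\kappa)\rho\ge2\rho$.

We shall use the formulas
$$y^{\mu-1}=\int_0^\infty\frac{e^{-ty}\,t^{-\mu}}{\Gamma(1-\mu)}\,dt,\qquad J_q:=\int_0^\infty\frac{e^{-t}(1-e^{-t})^q\,t^{-\mu}}{\Gamma(1-\mu)}\,dt>0.\tag{7}$$

### 4.1 Nests of Bounded Size

The first lemma shows that overlapping nests can change the attraction of one product while leaving all others untouched.

**Lemma 4.1.** *For every $A\subseteq[N]$ and $i\in A$, the map $S\mapsto e_i\mathbf 1\{A\subseteq S\}$ is a finite linear combination of maps $g^w$ with $w$ supported in $A$.*

*Proof.* We use induction on $a=|A|$. The case $a=1$ is clear. For $w$ supported in $A$, multilinear expansion gives
$$g^w(S)=\sum_{A'\subseteq A}u_{A'}(w)\,\mathbf 1\{A'\subseteq S\},$$
with vectors $u_{A'}(w)$ supported in $A'$. By induction it suffices to show that the top coefficients $u_A(w)=\sum_{S\subseteq A}(-1)^{a-|S|}g^w(S)$ span $\mathbb R^A$.

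Fix $j\in A$, set the other weights in $A$ to one, and let $w_j\to\infty$. For $S\ni j$ we have $g_j^w(S)=w_j^\mu+o(1)$. As $a\ge2$, the $j$-th component of $u_A(w)$ tends to zero.

For $i\in A\setminus\{j\}$ and $S\subseteq A$, the value $g^w_i(S)$ tends to $\mathbf 1\{i\in S,\,j\notin S\}\,|S|^{\mu-1}$. By (7), the $i$-th component of $u_A(w)$ tends to
$$(-1)^{a-1}\sum_{q=0}^{a-2}(-1)^q\binom{a-2}q(1+q)^{\mu-1}=(-1)^{a-1}J_{a-2}\neq0.$$
The span is closed, so it contains $\sum_{i\in A\setminus\{j\}}e_i$ for every $j\in A$. These $a$ vectors are linearly independent. ∎

Let $n=\lfloor(N-1)/2\rfloor$. Besides $h$ we use $n$ *selectors* and $n$ *modifiers*. A leftover product gets zero attraction. A *row* is a set $B$ of $s-2$ selectors, so there are $K=\binom n{s-2}$ rows. An assortment is *valid* if it equals $\{h\}\cup B\cup Y$ for a row $B$ and a set $Y$ of modifiers.

**Lemma 4.2.** *Let $N\ge C_s$. There are numbers $\beta=c_{s,\mu}N^{-s-2}$ and $\gamma=c'_{s,\mu}N^{-3}\ge2\beta N$, and a model $g^0$, with the following properties. Whenever $|\theta_{B,j}|\le\beta$ for all rows $B$ and modifiers $j$,*
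$$g^\theta(S)=g^0(S)+e_h\sum_{B,j}\theta_{B,j}\,\mathbf 1\{\{h,j\}\cup B\subseteq S\}$$
*is a GNL model with nests of size at most $s$. In this model:*

*(a) if $h\in S$, then $g_h^\theta(S)\ge1/4$ and $G(S)=1/3+O(1/N)$;*

*(b) if $S=\{h\}\cup B\cup Y$ is valid, then $F(S)=\frac34\sum_{j\in Y}\theta_{B,j}$;*

*(c) if $S$ is invalid, then $R^\star-R(S)\ge\gamma/2$.*

*Proof.* For $A=\{h,j\}\cup B$, Lemma 4.1 gives a representation $e_h\mathbf 1\{A\subseteq S\}=\sum_ka_kg^{w_k}(S)$. We average it over the permutations of $B$ and use the same representation, relabelled, for all $(B,j)$. Put $\Gamma_{B,j}=\sum_k|a_k|g^{w_k}$, which has mass at most $C_{s,\mu}$. We include $\beta\sum_{B,j}\Gamma_{B,j}$ in $g^0$. This makes every $g^\theta$ a nonnegative combination of nests.

Let $S$ contain $h$, $x$ selectors and $y$ modifiers. By symmetry, the nests just included have margin $\beta(U(x)+yV(x))$, where $|U|$ and $n|V|$ are at most $C_{s,\mu}N^{s-1}$.

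Next we include $\eta\,g^{e_i+e_{i'}}$ for every pair of selectors. These nests have margin $\rho\eta\big(-\kappa x^2+(n-2^{\mu-1})x\big)$. Put $\gamma=\rho\kappa\eta/2$ and $x_0=s-2$.

By (6), we can add linear terms of either sign in $x$ and $y$. We choose them so that the total margin equals a constant plus
$$-2\gamma(x-x_0)^2+\beta\big(U(x)-U(x_0)+y(V(x)-V(x_0))\big).\tag{8}$$
The mass used so far, including any perturbation by $\theta$, is at most $C_{s,\mu}(\eta N^2+\beta N^{s-1})$. Take $\eta$ to be a small multiple of $N^{-3}$, and then $\beta$ a small multiple of $N^{-s-2}$. Then this mass is at most $1/N$. Moreover, the second term of (8) and the perturbation together are at most $\gamma$ in absolute value.

Finally we add $v\,g^{e_h}$, with $v=1/3-O(1/N)$ chosen so that $F$ equals (8) when $\theta=0$. This proves (a) and (b).

An invalid set containing $h$ has $F\le-\gamma$. A set without $h$ has $F\le1/N-1/4\le-\gamma$. Taking $Y=\emptyset$ in (b) shows $R^\star\ge z$. Since $1+G\le2$, part (c) follows from (1). ∎

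We call a round *informative for $B$* if $\{h\}\cup B\subseteq S_t$. Fix a policy, a row $B$ and a number $\tau$. The *halted history* is the history, including the policy's random seed, stopped just before the number of informative rounds would exceed $\tau$.

**Lemma 4.3.** *Let $\delta=(448\tau)^{-1/2}\le\beta$. Let $\nu_0,\nu_1$ be distributions on $[-1,1]$ whose moments agree up to order $k\ge0$. Fix all parameters except $\theta_{B,j}$. Then the laws of the halted history under $\theta_{B,j}/\delta\sim\nu_0$ and under $\theta_{B,j}/\delta\sim\nu_1$ have total variation distance at most $\frac27\,8^{-k}$.*

*Proof.* Write $\zeta=\theta_{B,j}$, and allow $\zeta$ to be complex with $|\zeta|\le8\delta$. The choice probabilities depend on $\zeta$ only if $\{h,j\}\cup B\subseteq S$. In that case
$$P_\zeta-P_0=\frac{\zeta\,(e_h-P_0)}{1+G(S)+\zeta},$$
where $G(S)$ is evaluated at $\zeta=0$. The entries of this vector sum to zero. By Lemma 4.2(a), the denominator has modulus at least one and $P_0(h)\ge1/8$. Hence
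$$\sum_i\frac{|P_\zeta(i)|^2}{P_0(i)}\le1+|\zeta|^2\Big(\frac1{P_0(h)}-1\Big)\le1+448\delta^2.$$

The likelihood ratio $\mathcal L(\zeta)=\sum_la_l\zeta^l$ of the halted history is analytic on the disc. Conditioning round by round gives $\mathbb E_0|\mathcal L(\zeta)|^2\le(1+448\delta^2)^\tau\le e$. Cauchy's formula then yields $\mathbb E_0|a_l|\le2(8\delta)^{-l}$.

The terms with $l\le k$ cancel between the two mixtures. The distance is therefore at most $\sum_{l>k}\delta^l\,\mathbb E_0|a_l|\le\frac27\,8^{-k}$. ∎

We take the two distributions from the literature. For every even $k\ge2$ there are $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$ and which satisfy $\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/k$. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem on the polynomial approximation of $|x|$. Since $x_+=(x+|x|)/2$, we have
$$\Delta:=\int x_+\,d\nu_1-\int x_+\,d\nu_0\ge c/k.\tag{9}$$

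**Theorem 4.1.** *Let $s\ge2$, $N\ge C_s$ and $T\ge C_{s,\mu}N^{4s}$. For every policy there is a GNL model with nests of size at most $s$ and nest parameter $\mu$ such that*
$$\mathrm{Reg}_T\ge c_s\,\frac{N^{s/2}\sqrt T}{\ln N}.$$

*Proof.* Put $\tau=8T/K$ and $\delta=(448\tau)^{-1/2}$. As $K\le N^{s-2}$, the condition on $T$ ensures
$$\delta\le\beta\qquad\text{and}\qquad\frac2\gamma\,n\sqrt{KT}\le\frac TK.\tag{10}$$
All parameters will lie in $[-\delta,\delta]$. By (1) and Lemma 4.2, a valid assortment has
$$R(S)=z+\frac9{16}\sum_{j\in Y}\theta_{B,j}+O(\delta),\tag{11}$$
and an invalid one loses at least $\gamma/2\ge\delta n$.

*The case $s=2$.* The only row is empty, and the history is never halted. Draw the parameters independently and uniformly from $\{\pm\delta\}$. Lemma 4.3 with $k=0$ shows that, for all $j$ and $t$, the indicators $\mathbf 1\{j\in S_t\}$ and $\mathbf 1\{\theta_{\emptyset,j}>0\}$ differ with probability at least $5/14$. By (11), the average regret is at least $c\,\delta nT\ge cN\sqrt T$.

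*The case $s\ge3$.* Take $k=2\lceil\ln n\rceil$ in (9). Under the prior $\mathbb P_0$, all $\theta_{B,j}/\delta$ are independent with law $\nu_0$. The prior $\mathbb P_B$ is the same, except that row $B$ is drawn from $\nu_1$.

If the average regret under $\mathbb P_0$ is at least $n\sqrt{KT}$, we are done. Otherwise (10) shows that the expected number of invalid rounds is at most $T/K$. A valid round is informative for exactly one row. So some row $B$ has at most $2T/K$ informative rounds in expectation.

Let $E$ be the event that this row has at most $\tau$ informative rounds. It is determined by the halted history, and Markov's inequality gives $\mathbb P_0(E)\ge3/4$. We change the laws of the $n$ entries of row $B$ one at a time. By Lemma 4.3,
$$\mathbb P_B(E)\ge\frac34-\frac27\,n\,8^{-k}\ge\frac12.$$

By Hoeffding's inequality, every row sum $\sum_j(\theta_{B',j})_+$ lies within $\delta n\Delta/4$ of its mean, except with probability $2Ke^{-n\Delta^2/8}\le1/4$. Under $\mathbb P_B$ the sum of row $B$ then exceeds all others by at least $\delta n\Delta/2$. By (11), every round that is not informative for $B$ then loses at least $\delta n\Delta/4$, provided $N\ge C_s$.

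Since $K\ge16$, there are at least $T/2$ such rounds on $E$. The average regret under $\mathbb P_B$ is thus at least
$$\frac14\cdot\frac T2\cdot\frac{\delta n\Delta}4\ge\frac{c\,n\sqrt{KT}}{\ln N}\ge c_s\frac{N^{s/2}\sqrt T}{\ln N}.\qquad∎$$

Together, Theorems 3.1 and 4.1 identify the minimax regret at these horizons as $\tilde\Theta(N^{s/2}\sqrt T)$.

### 4.2 Nests of Arbitrary Size

To let $s$ grow, we need a bound that holds at every horizon and is explicit in $s$. From now on $n$ denotes the largest even number below $N$.

**Theorem 4.2.** *Let $n\ge256$ and $s,T\ge2$. For every policy there is a GNL model with nests of size at most $s$ and nest parameter $\mu$ such that*
$$\mathrm{Reg}_T\ge c_\mu\,e^{-s}\min\Big\{T,\ (n/s)^{(s-1)/2}\sqrt T\Big\}.$$

*Proof.* We use the products in $[n]$ together with $h=n+1$. Let $I=(i_1,\dots,i_s)$ be uniform on $[n]^s$, and put $w_I=e_{i_1}+\dots+e_{i_s}$.

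*The reference model.* Define
$$g^0=\frac1{8s}\,\mathbb E_I\,g^{w_I}+\frac\beta n\sum_{i=1}^ng^{e_i+e_h}+v\,g^{e_h}.$$
Suppose that $S$ contains $h$ and a fraction $x$ of $[n]$. By (6), its margin is
$$\frac\rho{8s}Q(x)-b\beta x+\frac34(\beta+v),\qquad Q(x)=\mathbb E\,\mathrm{Bin}(s,x)^\mu.$$
The function $Q$ is concave, with $Q(0)=0$ and $0\le Q'\le s$. We choose $\beta=\rho Q'(1/2)/(8sb)\le1/16$, so that the margin is maximal at $x=1/2$. We then choose $v\in[1/4,\,1/3-\beta]$ so that this maximum equals $z$.

Removing $h$ only lowers the margin. Therefore $F^0\le0$ everywhere, with equality if $S$ consists of $h$ and half of $[n]$.

*The planted models.* Let $\omega\in\{\pm1\}^n$ be uniform subject to $\sum_i\omega_i=0$. Put
$$a=\min\big\{1,\ (n/s)^{(s-1)/2}T^{-1/2}\big\},\qquad m(S)=\frac1n\sum_{i\in S\cap[n]}\omega_i.$$
We obtain $g^\omega$ from $g^0$ by multiplying each nest $g^{w_I}$ by $1+\frac a2(-1)^{s-1}\omega_{i_1}\cdots\omega_{i_s}$. All these models have mass at most one.

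For $i$ uniform on $[n]$ we have $\mathbb E\,\omega_ie^{-t\mathbf 1\{i\in S\}}=-(1-e^{-t})\,m(S)$. By (7) and the independence of the entries of $I$, for $i\in S\cap[n]$,
$$g_i^\omega(S)-g^0_i(S)=\frac{aJ_{s-1}}{16n}\,\omega_i\,m(S)^{s-1}.\tag{12}$$
Summing over $i$ gives
$$F^\omega(S)=F^0(S)+\frac{\rho aJ_{s-1}}{16}\,m(S)^s.$$

Let $E_s$ be the maximum of $s$ independent standard exponential variables. Then $sJ_{s-1}=\mathbb EE_s^{-\mu}/\Gamma(1-\mu)$. Monotonicity in $s$ and Jensen's inequality yield
$$\frac{c_\mu}{s(1+\ln s)}\le J_{s-1}\le\frac1s.\tag{13}$$

Put $\varepsilon=\rho aJ_{s-1}2^{-s}/16$. The set $\{h\}\cup\{i:\omega_i=1\}$ has $F^\omega=\varepsilon$, so $R^\star\ge z+\varepsilon/2$. Every set with $|m(S)|\le1/8$ has $R(S)\le z+\varepsilon/16$.

*Information.* For $i\in S\cap[n]$ we have $g_i^0(S)\ge s^{\mu-1}/(8n)\ge1/(8ns)$. By (12) and (13), $g^\omega_i=(1+\delta_i)g_i^0$ with $|\delta_i|\le\frac a2|m(S)|^{s-1}$. Set $\delta_i=0$ for the other alternatives. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
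$$\mathrm{KL}\big(P^0(\cdot\mid S)\,\|\,P^\omega(\cdot\mid S)\big)=\ln(1+\mathbb E_{P^0}\delta_i)-\mathbb E_{P^0}\ln(1+\delta_i)\le\frac{a^2}4\,m(S)^{2(s-1)}.$$

A convex function of a sum sampled without replacement has no larger expectation than under sampling with replacement (Hoeffding, 1963, Theorem 4). So for every fixed $S$,
$$\mathbb E_\omega\,m(S)^{2q}\le(2q-1)!!\;n^{-q}\le(q/n)^q.$$

We compare two joint laws of $\omega$ and the history. In the first, choices follow $g^0$, so the history is independent of $\omega$. In the second, they follow $g^\omega$. By the chain rule, the divergence of the first from the second is at most $\frac14Ta^2(s/n)^{s-1}\le\frac14$. By Pinsker's inequality, their total variation distance is below $0.36$.

Under the first law, $|m(S_t)|>1/8$ has probability at most $64/n\le1/4$. Under the second, each round therefore loses at least $7\varepsilon/16$ with probability at least $1/3$. The average regret is at least $\varepsilon T/7$, and (13) gives the claim. ∎

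**Corollary 4.1.** *Let $n\ge256$ and $T\le e^{\sqrt n}$. Over all GNL models with nest parameter $\mu$, the minimax regret is at least $c_\mu T^{1-2/\ln n}$. In particular, no policy has regret $\mathrm{poly}(N)\,T^{1-c}$ for a fixed $c>0$.*

*Proof.* Take $s=1+\lceil2\ln T/\ln n\rceil\le\sqrt n$. Then $(n/s)^{s-1}\ge T$ and $e^{-s}\ge e^{-2}T^{-2/\ln n}$. For $T=n^p$ the bound equals $c_\mu e^{-2p}T$, and $p$ can be arbitrarily large. ∎

**Corollary 4.2.** *Let $N\ge C$ and $e^{-\sqrt n}\le\varepsilon\le c$. A learner offers sets adaptively and observes one choice from each. Suppose that, for every random utility model, it estimates all choice probabilities within $\varepsilon$ with probability at least $3/4$. Then it needs $N^{\Omega(\log(1/\varepsilon))}$ observations.*

*Proof.* Use the models of Theorem 4.2 with $\mu=1/2$ and $a=1$. By (12) and (13), each planted model differs from $g^0$ by at least $ce^{-s}$ in one no-purchase probability. With $s=\lfloor\ln(c/(3\varepsilon))\rfloor$, the learner can therefore distinguish $g^0$ from a random planted model with error at most $1/4$. This requires total variation distance at least $1/2$.

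After at most $(n/s)^{s-1}$ observations the distance is below $0.36$. The divergence bound is unchanged if offered sets may omit the no-purchase option. ∎

**Remark 2.** Two cases remain open. For fixed $s$ and horizons shorter than those of Theorem 4.1, Theorems 3.1 and 4.2 leave a gap of up to $\tilde O(\sqrt N)$. Also, the hard instances use unequal shares, so for the paired combinatorial logit model we claim only the upper bound $\tilde O(N\sqrt T)$.
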